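# The power envelope for testing principal component regression with an unverified estimate of the principal space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the significance of principal component regression in a Gaussian spiked model with $p/n\to\infty$. An outside estimate of the principal space is available, but the test must keep its level however wrong that estimate is. We find the exact local power envelope when there are finitely many spikes of order $\sqrt{p/n}$ and the estimate has the same rank, with canonical correlations in $(0,1)$ between estimated and true scores. For one spike $s\sqrt{p/n}$ and score correlation $\kappa$, the optimal efficiency relative to the oracle is $s^2q/(1+s^2q)$, where $q/(1-q)=\kappa^2/(1-\kappa^2)+s^2q$. An explicit directional test attains the envelope at alternatives where the estimation error is nearly uncorrelated with the response. For one spike $\theta\ge1$ and an estimate that happens to be exact, we find the detection rate. Oracle power is then possible if $\theta\gg\min\{\sqrt{p/n},p^{1/4},n\}$, and no valid test detects all root-$n$ alternatives with nontrivial power if $\theta$ is of smaller order.

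*Keywords:* principal component regression, spiked covariance, power envelope, side information.

## 1. Introduction

Let $X=(X_1,\dots,X_n)$ have independent $N_p(0,\Sigma)$ columns, and let
$$y=X^T\beta+\epsilon,\qquad \Sigma=\lambda(I_p+P_1\Theta P_1^T),$$
where $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. Here $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_r)$ with $\theta_1\ge\dots\ge\theta_r>0$, and $(P_1,P_2)$ is orthogonal. Unknown means can be projected out, which only replaces $n$ by $n-1$. The hypothesis that principal component regression (PCR) is not significant is
$$H:\ r=0,\quad\text{or}\quad 1\le r\le n^{1/3}\ \text{ and }\ P_1^T\beta=0 .$$
Fix $\alpha\in(0,1/2)$. A sequence of tests is *valid* if $\limsup_n\sup_H\Pr(\text{reject})\le\alpha$.

The manuscript [1] poses this problem for fixed $r$ and builds a test from the generalized likelihood ratio of [2]. Its analysis of the spiked null requires $\theta_r\gg\sqrt p$, $p=o(n^2)$, and a very small or very large $\|P_2^T\beta\|$. One of its objections to the $F$-test is that, even with outside information about $P_1$, one cannot tell whether the resulting estimate is accurate enough for that test to be valid.

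We make this objection quantitative. The statistician receives a nonrandom $p\times d$ matrix $\tilde P$ with orthonormal columns, where $d$ is fixed. Validity is still required on all of $H$, so nothing may be assumed about the error of $\tilde P$. We ask how much power is available when $\tilde P$ is in fact informative. There are three answers, all for $p/n\to\infty$.

1. For $r=d$ spikes of order $\sqrt{p/n}$ and an informative but imperfect $\tilde P$, we bound the local power of every valid test (Theorem 1). For one spike at the threshold $\sqrt{p/n}$ of [3], the efficiency is below $1/2$, however close to one the limiting score correlation is.
2. A test that instruments the estimated scores is valid without any of the three restrictions above, and it attains the bound (Theorem 2).
3. For $r=1$ and an exact $\tilde P$, the spike size needed for oracle power is $\min\{\sqrt{p/n},p^{1/4},n\}$, far below $\sqrt p$ (Theorem 3). The objection in [1] is correct below this size and incorrect above it.

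The closest work is [4] and [5]. Bhattacharya, Dey and Mukherjee [4] quantify the size distortion caused by adjusting for estimated components when testing another coefficient. Fan and Liao [5] estimate factors with outside weights, under conditions that make the error in the scores vanish. Here that error need not vanish, and it may be correlated with $y$. Inference with weak factors is studied in [6, 7], power envelopes for detecting a spike in [8], and other testing problems with predictions of unknown accuracy in [9, 10]. To our knowledge, neither the envelope nor the threshold below has appeared before.

Several ingredients are borrowed. The equation for $q$ is the familiar fixed-point equation of rank-one matrix estimation, with a side observation added (see [11]). The spectral measure in Lemma 3 is known [12], and the U-statistics in Section 2 are of the kind used in [13]. We also use instrumental variables and the second moment method [14].

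## 2. New Tests

Put $\Lambda_1=\lambda(I+\Theta)$ and $\sigma_y^2=\mathrm{Var}(y_1)$. Let $C_Z$ be upper triangular with positive diagonal and $C_Z^TC_Z=\tilde P^T\Sigma\tilde P$. The standardized true and estimated scores are
$$U=X^TP_1\Lambda_1^{-1/2},\qquad Z=X^T\tilde PC_Z^{-1}=UK_n^T+\Xi .$$
Here $K_n=C_Z^{-T}\tilde P^TP_1\Lambda_1^{1/2}$, and its singular values are the canonical correlations of the two sets of scores. The error $\Xi=X^TP_2P_2^T\tilde PC_Z^{-1}$ is independent of $U$ and has $N(0,\Gamma_n)$ rows, where $\Gamma_n=I-K_nK_n^T$. Define
$$\rho=\mathbb E(U^Ty)/(n\sigma_y),\qquad \tau=\mathbb E(\Xi^Ty)/(n\sigma_y).$$
Under $H$ we have $\rho=0$, but $\tau$ need not vanish. The $F$-test of $y$ on $Z$ then rejects with probability tending to one whenever $\sqrt n\|\tau\|\to\infty$.

We construct instruments for $Z$ that are nearly orthogonal to $\Xi$. Let
$$m=\min(n,p/n),\quad L=\lceil\log m\rceil,\quad \delta=1/L,\quad k=\lfloor n^{1/3}\rfloor .$$
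Write $G=X^TX=\sum_i\ell_ie_ie_i^T$ with $\ell_1\ge\dots\ge\ell_n$, and set
$$G_c=\sum_i\min(\ell_i,\ell_{k+1})e_ie_i^T,\qquad B=\ell_nG_c^{-1}.$$
For $1\le j\le L$, let $\Pi_j$ project onto the $e_i$ with $(j-1)/L<i/n\le j/L$, and let $\nu_j=\mathrm{tr}\,\Pi_j/n$.

Obtain $\hat Z$ from $X^T\tilde P$ by Gram–Schmidt, scaled so that $\hat Z^T\hat Z=nI$. Put $\hat y=\sqrt n\,y/\|y\|$, $\hat c=\hat Z^T\hat y/n$ and $\mu_j=\hat Z^T\Pi_j\hat Z/n$. Define the weights
$$\hat J=\sum_j\nu_j^2(\mu_j+\delta\nu_jI)^{-1},\qquad f_j=I-\nu_j(\mu_j+\delta\nu_jI)^{-1}\hat J^{-1}.$$
They satisfy
$$\sum_j\nu_jf_j=0. \tag{1}$$
The error $\Xi$ spreads over the blocks in the proportions $\nu_j$, so (1) removes it. The true scores favor the leading blocks and survive. The statistic and its variance estimate are
$$S=\frac1{\sqrt n}\sum_jf_j^T\hat Z^T\Pi_jB\hat y,\qquad V=\sum_jf_j^T(\mu_j+\nu_j\hat c\hat c^T)f_j+\delta I .$$
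Write $z_\alpha=\Phi^{-1}(1-\alpha)$. For a fixed nonzero $a\in\mathbb R^d$, the test $\varphi_a$ rejects when $a^TS>z_\alpha(a^TVa)^{1/2}$. The test $\varphi$ rejects when $S^TV^{-1}S$ exceeds the upper $\alpha$ quantile $\chi^2_{d,\alpha}$.

For $d=1$ we also use a test that estimates a bound on the bias of the $F$-test. Let $\tilde z_i=\tilde P^TX_i$, $X_i^\perp=X_i-\tilde z_i\tilde P$ and
$$Y_1=\frac{\sum_{i\ne j}\tilde z_i\tilde z_j\langle X_i^\perp,X_j^\perp\rangle}{n(n-1)},\qquad Y_2=\frac{\sum_{i\ne j}\tilde z_iy_j\langle X_i^\perp,X_j^\perp\rangle}{n(n-1)} .$$
With $\hat\sigma_z^2=\sum_i\tilde z_i^2/n$, $\hat\sigma_y^2=\|y\|^2/n$ and $\hat\lambda=\ell_n/p$, put
$$\hat b=\min\Big\{\frac{\hat\lambda^{1/2}}{\hat\sigma_z},\ \frac{(\hat\lambda|Y_1|)^{1/2}}{\hat\sigma_z^3},\ \frac{|Y_2|}{\hat\sigma_z^3\hat\sigma_y}\Big\}.$$
Given any $t_n\to\infty$, the test $\varphi^*$ rejects when $\hat\sigma_z^2\ge3\hat\lambda/2$ and $|\hat c|>z_{\alpha/2}/\sqrt n+t_n\hat b$.

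## 3. Main Results

**Assumption 1.** $n\to\infty$ and $p/n\to\infty$.

**Assumption 2.** $r=d$, $\theta_j\sqrt{n/p}\to s_j\in(0,\infty)$ for each $j$, and $K_n\to K$ with $K$ invertible.

Assumption 2 describes alternatives only. It is never imposed on $H$. Let $\mathrm{sc}(dx)=(2\pi)^{-1}\sqrt{4-x^2}\,dx$ be the semicircle law. For $|x|<2$ define
$$w(x)=I-KK^T+K\,\mathrm{diag}\Big(\frac1{1+s_j^2-s_jx}\Big)K^T,$$
and set
$$J=\int w^{-1}\,d\mathrm{sc},\qquad E=K^{-1}(I-J^{-1})K^{-T}.$$
The matrix $E$ is positive definite by Lemma 4. When $\sqrt n\rho\to h$, the one-sided oracle test based on $U$ has limiting power $\Phi(\|h\|-z_\alpha)$. Thus $E$ is an efficiency relative to the oracle.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\|K\|<1$. Let $h\ne0$. For every valid sequence of tests there are alternatives with the given eigenvalues and the given $K_n$, with $P_2^T\beta=0$ and $\sqrt n\rho\to h$, along which*
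$$\limsup\Pr(\text{reject})\le\Phi\big(\sqrt{h^TEh}-z_\alpha\big).$$

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) The tests $\varphi_a$ and $\varphi$ are valid.*

*(b) Suppose also that Assumption 2 holds, $\sqrt n\rho\to h\ne0$ and $\|\tau\|^2\log n\to0$. With $a=K^{-T}h$,*
$$\liminf\Pr(\varphi_a\text{ rejects})\ge\Phi\big(\sqrt{h^TEh}-z_\alpha\big),$$
$$\liminf\Pr(\varphi\text{ rejects})\ge\Pr\big(\chi^2_r(h^TEh)>\chi^2_{r,\alpha}\big).$$

*(c) If the condition on the spikes in Assumption 2 is replaced by $\theta_r\sqrt{n/p}\to\infty$, then (b) holds with $E=I$.*

The alternatives in Theorem 1 have $\tau=0$, so Theorem 2(b) shows that the bound is exact. For $r=1$ the optimal test needs only the sign of $a$. Part (c) covers the spike sizes of [1].

**Proposition 1.** *Let $r=1$, $s_1=s$ and $K=\kappa\in(0,1)$. Then*
$$E=\frac{s^2q}{1+s^2q},\qquad\text{where } q\in(0,1)\text{ solves }\ \frac q{1-q}=\frac{\kappa^2}{1-\kappa^2}+s^2q .$$

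**Remark 1.** As $\kappa\downarrow0$, $E\to(1-s^{-2})_+$. For each $\kappa>0$, $E$ is positive and smooth in $s$, so an informative estimate removes the phase transition. As $\kappa\uparrow1$, however, $E$ tends only to $s^2/(1+s^2)$, whereas the invalid $F$-test has efficiency $\kappa^2\to1$ at the same alternatives. The loss occurs even though $\tau=0$ there, because the statistician cannot know that $\tau=0$.

We next consider an estimate that is exactly right. For $\theta=\theta_1\ge1$, put
$$\Delta_n^2=\min\Big\{\frac p{n^2\theta^2},\ \frac{\sqrt p}{n\theta^2},\ \frac1\theta\Big\},\qquad \theta^*=\min\{\sqrt{p/n},\,p^{1/4},\,n\}.$$

**Theorem 3.** *Suppose Assumption 1 holds and $d=1$. Consider alternatives with $r=1$, $P_1=\tilde P$ and $\theta\ge1$.*

*(a) If $\rho=o(\Delta_n)$, every valid sequence of tests has limiting power at most $\alpha$ at the alternative with $P_2^T\beta=0$.*

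*(b) The test $\varphi^*$ is valid. For arbitrary $P_2^T\beta$, its power tends to one if $|\rho|\gg n^{-1/2}+t_n\Delta_n$. If $t_n\sqrt n\Delta_n\to0$ and $\sqrt n\rho\to h$, its power tends to the oracle value $\Pr(\chi_1^2(h^2)>\chi^2_{1,\alpha})$.*

The detection rate is therefore $n^{-1/2}+\Delta_n$. Note that $\sqrt n\Delta_n\to0$ exactly when $\theta\gg\theta^*$, and $\sqrt n\Delta_n\to\infty$ exactly when $\theta\ll\theta^*$.

**Remark 2.** Let $\mathcal C_n=\{\hat\sigma_z^2\ge3\hat\lambda/2,\ t_n^2\sqrt n\,\hat b\le1\}$. The proof of (b) shows that applying the $F$-test only on $\mathcal C_n$ gives a valid test. It also shows that $\Pr(\mathcal C_n)\to1$ when $P_1=\tilde P$, $\theta\gg\theta^*$ and $t_n$ grows slowly enough. So above $\theta^*$ the data can certify the $F$-test. By (a), no such certificate exists when $\theta\ll\theta^*$.

**Remark 3.** If $p\gg n^2$, then $\theta^*\ll\sqrt{p/n}$, so the condition $\|K\|<1$ cannot be dropped from Theorem 1. We do not determine the envelope when $\tau$ stays away from zero, or when $\theta\asymp\theta^*$ in Theorem 3.

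## 4. Appendix

We take $\lambda=1$ throughout. Matrix norms are operator norms, $\preceq$ is the Loewner order, and $C$ denotes constants that may change from line to line. A *frame* is a matrix with orthonormal columns.

### 4.1. Lemmas

**Lemma 1** (known facts).

(i) *The singular values of an $N\times n$ standard Gaussian matrix $Y$, $N\ge n$, lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$* [15].

(ii) *If $n\to\infty$ and $n/N\to0$, the empirical spectral law of $(Y^TY-NI)/\sqrt{nN}$ tends to $\mathrm{sc}$ in probability* [16].

(iii) *For $N\ge n+r$, the upper $n\times r$ block $A$ of a uniform $N\times r$ frame has density proportional to $\det(I-A^TA)^{(N-n-r-1)/2}$ on $\{A^TA\prec I\}$* [17].

(iv) *A nonzero polynomial $Q$ of degree at most four in Gaussian variables satisfies $\Pr(|Q|\le u(\mathbb EQ^2)^{1/2})\le Cu^{1/4}$, with $C$ absolute* [18].

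(v) *A coordinate $x$ of a uniform unit vector in $\mathbb R^N$ satisfies $\mathbb Ee^{ux}\le e^{u^2/2N}$. For $0\le u<N/2$ it satisfies $\mathbb Ee^{ux^2}\le(1-2u/N)^{-1/2}$.*

For positive definite $\mu$ and symmetric $\phi$, expanding a square gives
$$\mu^{-1}\succeq2\phi-\phi\mu\phi. \tag{2}$$
This implies Jensen's inequality for the matrix inverse: $\int\mu^{-1}\succeq(\int\mu)^{-1}$ under any probability measure.

Put $G_2=X^TP_2P_2^TX$, so that $G=G_2+U\Lambda_1U^T$. Let $\mathcal F=\sigma(U,G_2)$, $D=(G_2/(p-r))^{1/2}$ and $v=X^TP_2P_2^T\beta/\sigma_y$.

**Lemma 2.** *Under Assumption 1, the following hold along any parameter sequence with $r\le k$.*

*(a) Each of $D$, $B$ and $G_c/p$ equals $I+O_P(\sqrt{n/p})$.*

*(b) On an enlarged probability space there is $(\Xi^\circ,v^\circ)$, distributed as $(\Xi,v)$ and independent of $(\mathcal F,\epsilon)$, such that $\|(\Xi,v)-D(\Xi^\circ,v^\circ)\|=O_P(\sqrt{n/p})$.*

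*(c) If $A$ is symmetric and $\mathcal F$-measurable with $\|A\|\le1$, then*
$$\Xi^TA\Xi/n=(\mathrm{tr}A/n)\Gamma_n+O_P(m^{-1/2}),\qquad K_nU^TA\Xi/n=O_P(m^{-1/2}).$$
*The maximum error over $L$ such matrices is $O_P(Lm^{-1/2})$.*

*Proof.* Weyl's inequality gives $\lambda_{\min}(G_2)\le\ell_n\le\ell_{k+1}\le\lambda_{\max}(G_2)$. Now (a) follows from Lemma 1(i).

For (b), write $P_2^TX=OG_2^{1/2}$, where $O$ is a uniform frame independent of $(\mathcal F,\epsilon)$. We have $(\Xi,v)=X^TP_2FA_0$ for a deterministic $(p-r)\times(d+1)$ frame $F$ and a bounded matrix $A_0$. The matrix $O^TF$ is distributed as the first $n$ rows of $Y(Y^TY)^{-1/2}$, where $Y$ is $(p-r)\times(d+1)$ standard Gaussian. Couple them, and let $Y_0$ be the first $n$ rows of $Y$. Then $\sqrt{p-r}\,O^TF=Y_0(I+O_P(p^{-1/2}))$. Take $(\Xi^\circ,v^\circ)=Y_0A_0$.

For (c), parts (a) and (b) give $\|\Xi-\Xi^\circ\|=O_P(\sqrt{n/m})$. Also $\|UK_n^T\|=O_P(\sqrt n)$. With $\Xi^\circ$ in place of $\Xi$, the claims follow from Chebyshev's inequality given $\mathcal F$. ∎

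Let $M=(G-pI)/\sqrt{np}$. Write $g(\zeta)=\int(\zeta-x)^{-1}\mathrm{sc}(dx)$, so that $g+1/g=\zeta$ and $|g|\le1$.

**Lemma 3.** *Under Assumptions 1 and 2, the empirical spectral law of $M$ tends to $\mathrm{sc}$. For continuous $\phi$ with compact support in $(-2,2)$, $Z^T\phi(M)Z/n\to\int\phi\,w\,d\mathrm{sc}$. Both limits hold in probability.*

*Proof.* We have $M=W+U(\Lambda_1\sqrt{n/p})U^T/n$, where $W=(G_2-pI)/\sqrt{np}$ is independent of $U$. Lemma 1(ii) and interlacing give the first claim.

For $\mathrm{Im}\,\zeta>0$, independence gives $U^T(\zeta-W)^{-1}U/n\to g(\zeta)I$. By the resolvent identity,
$$U^T(\zeta-M)^{-1}U/n\to\mathrm{diag}\big(g/(1-s_jg)\big).$$
At $x=2\cos t\in(-2,2)$ the boundary value of $g$ is $e^{-it}$, and
$$-\mathrm{Im}\,\frac g{1-sg}=\frac{\sin t}{1+s^2-sx}.$$
Stieltjes inversion therefore gives $U^T\phi(M)U/n\to\mathrm{diag}\int\phi(x)(1+s_j^2-s_jx)^{-1}\mathrm{sc}(dx)$. Substitute $Z=UK_n^T+\Xi$ and apply Lemma 2(c). ∎

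**Lemma 4.** *The function $w^{-1}$ is bounded, and $J\succ I$.*

*Proof.* We have $w\succeq(1+s_1)^{-2}I$. Since $\int(1+s^2-sx)^{-1}d\mathrm{sc}=\min(1,s^{-2})$, we also have $\int w\,d\mathrm{sc}\preceq I$. Moreover $\int xw\,d\mathrm{sc}\succ0$, because each $(1+s_j^2-s_jx)^{-1}$ is strictly increasing and $K$ is invertible. Taking $\phi=(1-ux)I$ in (2) gives
$$J\succeq I+2u\int xw\,d\mathrm{sc}-4u^2I,$$
which exceeds $I$ for small $u>0$. ∎

### 4.2. Proof of Theorem 1

Apply to $P_1$ a Haar orthogonal matrix that fixes $\tilde P$. This preserves the eigenvalues, $C_Z$ and $K_n$. It gives $P_1=\tilde PA_1+\Omega A_2$, where $A_1,A_2$ are deterministic and $\Omega$ is a uniform $r$-frame orthogonal to $\tilde P$. Put $T=X^T\Omega$. Then $U$ and $\Xi$ are deterministic linear combinations of the columns of $Z$ and $T$.

Let $\Gamma=I-KK^T$, which is invertible because $\|K\|<1$. Put $a=K^{-T}h$ and $t=\Gamma^{-1}J^{-1}a-a$. With $\sigma=1$, we compare the two models
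$$y=x/\sqrt n+\epsilon,\qquad x=x_1:=Uh\quad\text{or}\quad x=x_0:=\Xi t .$$
The first is a mixture of alternatives with $P_2^T\beta=0$ and $\sqrt n\rho\to h$. The second is a mixture of nulls, with $\beta=P_2P_2^T\tilde PC_Z^{-1}t/\sqrt n$. The law of $(X,T)$ is the same in both. It suffices to bound the average power under the first mixture.

#### 4.2.1. Step 1: approximate invariance of the posterior

Let $G_\perp=X^T(I-\tilde P\tilde P^T)X$. By Bayes' formula and Lemma 1(iii), the density of $T$ given $X$ is proportional to
$$\pi(T)=\det(I-T^TG_\perp^{-1}T)^{(p-n-2r-1)/2}\exp\{\tfrac12\mathrm{tr}(\Theta U^TU)\}$$
on $\{T^TG_\perp^{-1}T\prec I\}$.

Fix an integer $l$. In this proof, constants do not depend on $l$. Split $[-2,2]$ into equal intervals $I_1,\dots,I_l$. Let $Q_j$ be the spectral projection of $M$ on $I_j$, let $n_j$ be its rank, and put $Q_0=I-\sum_{j\ge1}Q_j$. By Lemma 3, $n_j/n\to\mathrm{sc}(I_j)>0$ and $\mathrm{tr}\,Q_0/n\to0$.

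Let $\Pi$ project onto the span of the range of $Q_0$ and the columns of $Q_1Z,\dots,Q_lZ$. Then $\Pi$ commutes with every $Q_j$, and $\Pi Z=Z$. Let $\mathcal O$ be the group of orthogonal matrices that commute with every $Q_j$ and fix the range of $\Pi$ pointwise. It is a product of $l$ orthogonal groups, acting in dimensions at least $n_j-r$. Both $\Pi$ and $\mathcal O$ depend only on $X$.

Let $\mathcal E$ be the event that
$$G_\perp\succeq\tfrac p2I,\qquad\|T\|^2\le C\sqrt{np},$$
$$n_j\ge2r\quad\text{and}\quad\|Q_j(I-\Pi)U\|^2\le Cn_j\qquad(1\le j\le l).$$
For large $C$ we have $\Pr(\mathcal E)\to1$. The first bound follows from Lemma 1(i), applied to the coordinates orthogonal to both $\tilde P$ and $P_1$. The second holds because the rows of $T$ have covariance at most $(1+\theta_1)I$. The last follows from $(I-\Pi)U=-(I-\Pi)\Xi K_n^{-T}$ and Lemma 2(c).

For $O\in\mathcal O$ we have $OZ=Z$. Replacing $T$ by $OT$ thus replaces $U$ by $OU$, which preserves both $\mathcal E$ and the exponential factor in $\pi$. Moreover,
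$$\|O^TG_\perp O-G_\perp\|=\|O^TGO-G\|\le4\sqrt{np}/l .$$
On $\mathcal E$, the matrix $T^TG_\perp^{-1}T$ has norm $O(\sqrt{n/p})$. The replacement changes it by at most
$$C\sqrt{np}\cdot p^{-2}\cdot\sqrt{np}/l=Cn/(pl).$$
Since $\log\det$ is Lipschitz near $I$, for large $n$ we obtain
$$|\log\pi(OT)-\log\pi(T)|\le Cn/l\qquad\text{on }\mathcal E. \tag{3}$$

#### 4.2.2. Step 2: the residual is undetectable

Condition on $\mathcal G=\sigma(X,\Pi T,1_{\mathcal E})$ and work on $\mathcal E$. The residual $R=(I-\Pi)T$ has density proportional to $\pi(\Pi T+R)1_{\mathcal E}$ on the space $\{\Pi R=0\}$. Lebesgue measure on this space is $\mathcal O$-invariant. By (3), the conditional law of $R$ is therefore at most $e^{Cn/l}$ times that of $OR$, where $O$ is an independent Haar element of $\mathcal O$.

Let $x$ be $x_0$ or $x_1$. Then $\Pi x$ is $\mathcal G$-measurable. The vector $x^\perp=(I-\Pi)x$ is a fixed combination of the columns of $R$, and $\|Q_jx^\perp\|^2\le Cn_j$.

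Let $\tilde x^\perp$ be a conditionally independent copy of $x^\perp$. Given both vectors, $\langle Ox^\perp,\tilde x^\perp\rangle$ is a sum of $l$ independent terms. By Lemma 1(v) it is sub-Gaussian with variance proxy $\sum_jCn_j^2/(n_j-r)\le Cn$. Hence
$$\Pr\big(|\langle x^\perp,\tilde x^\perp\rangle|>un\mid\mathcal G\big)\le2\exp(Cn/l-u^2n/C).$$
This tends to zero when $u$ is a large enough constant multiple of $l^{-1/2}$. Also $|\langle x^\perp,\tilde x^\perp\rangle|\le Cn$ throughout $\mathcal E$.

The $\chi^2$ divergence of the conditional law of $y$ from $N(\Pi x/\sqrt n,I)$ is therefore
$$\mathbb E\big[e^{\langle x^\perp,\tilde x^\perp\rangle/n}\mid\mathcal G\big]-1\le Cl^{-1/2}+o(1).$$
In both models we may thus replace $x$ by $\Pi x$, at a cost of $Cl^{-1/4}+o(1)$ in total variation.

#### 4.2.3. Step 3: the remaining Gaussian problem

Lemma 2(c) gives
$$Z^TQ_j\Xi/n\to\mathrm{sc}(I_j)\Gamma,\qquad \Xi^TQ_0\Xi/n\to0,\qquad Z^T\Xi/n\to\Gamma .$$
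Lemma 3, applied to continuous minorants of $1_{I_j}$, gives $Z^TQ_jZ/n\succeq\int_{I_j}w\,d\mathrm{sc}-o_P(1)I$. By Jensen's inequality,
$$\frac{\Xi^T\Pi\Xi}n\preceq\Gamma\sum_j\mathrm{sc}(I_j)^2\Big(\int_{I_j}w\,d\mathrm{sc}\Big)^{-1}\Gamma+o_P(1)I\preceq\Gamma J\Gamma+o_P(1)I .$$
Now $x_1-x_0=Za-\Xi\Gamma^{-1}J^{-1}a+o_P(\sqrt n)$ and $\Pi Z=Z$. Consequently
$$\|\Pi(x_1-x_0)\|^2/n\le a^Ta-2a^TJ^{-1}a+a^TJ^{-1}a+o_P(1)=h^TEh+o_P(1).$$

Apply the Neyman–Pearson lemma given $\mathcal G$, and average using the concavity of $u\mapsto\Phi(\Phi^{-1}(u)+c)$ for $c\ge0$. The upper limit of the average power is at most
$$\Phi\big(\Phi^{-1}(\alpha+Cl^{-1/4})+\sqrt{h^TEh}\big)+Cl^{-1/4}.$$
Let $l\to\infty$. ∎

### 4.3. Proof of Theorem 2

By scale invariance we may take $\sigma_y=1$, so that $y=U\rho+v+\epsilon$. Consider any sequence of nulls, or any sequence as in (b) or (c). Write $\approx$ for equality up to $O_P(L^Cm^{-1/6})$, uniformly in $j$. Such errors remain $o_P(1)$ after multiplication by any power of $L$.

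#### 4.3.1. Step 1: expansion of the statistic

We have $\hat Z=Z\hat R$ with $\hat R=I+O_P(n^{-1/2})$. Also $\|y\|^2/n=1+O_P(n^{-1/2})$ and $\hat c=\tau+O_P(n^{-1/2})$. By Lemma 2(c),
$$\mu_j\approx\bar\mu_j:=K_nU^T\Pi_jUK_n^T/n+\nu_j\Gamma_n .$$
On the convex set $\{\mu_j\succeq0,\ \sum_j\mu_j\preceq2I\}$ we have $\|(\mu_j+\delta\nu_jI)^{-1}\|\le2L^2$, and Jensen's inequality gives $\hat J\succeq I/3$. The weights and their derivatives in $(\mu_j)$ are therefore $O(L^C)$ on this set. Hence $f_j\approx\bar f_j$, where $\bar f_j$ is computed from $(\bar\mu_j)$ and is $\mathcal F$-measurable.

By Lemma 2(b),
$$n^{-1/2}Z^T\Pi_jB(v+\epsilon)\approx n^{-1/2}(UK_n^T+D\Xi^\circ)^T\Pi_jB(Dv^\circ+\epsilon). \tag{4}$$
Given $\mathcal F$, the right side has mean
$$\frac{\tau\,\ell_n}{\sqrt n\,(p-r)}\,\mathrm{tr}(\Pi_jG_c^{-1}G_2).$$
The matrix $G_c^{-1}G_2-I$ has rank at most $k+r\le2k$ and norm $O_P(1)$. So this mean equals $\nu_jc_n+O_P(k/\sqrt n)$, where $c_n=\sqrt n\,\tau\ell_n/(p-r)$ does not depend on $j$.

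In the centered part of (4), replacing $B$ and $D$ by $I$ produces an error with conditional variance $O_P(n/p)$. With $Z^\circ=UK_n^T+\Xi^\circ$, it follows that
$$n^{-1/2}Z^T\Pi_jB(v+\epsilon)\approx\nu_jc_n+\eta_j,\qquad\eta_j=n^{-1/2}\big(Z^{\circ T}\Pi_j(v^\circ+\epsilon)-n\nu_j\tau\big).$$
Each $\eta_j$ has bounded second moment. The vector $c_n$ may be large, but $\sum_j\nu_jf_j^T\hat R^Tc_n=0$ exactly, by (1). Therefore
$$S\approx S^\circ+\Big(\sum_jf_j^TZ^T\Pi_jU/n\Big)\sqrt n\rho,\qquad S^\circ=\sum_j\bar f_j^T\eta_j . \tag{5}$$

#### 4.3.2. Step 2: CLT and level

Given $\mathcal F$, the rows of $(\Xi^\circ,v^\circ+\epsilon)$ are i.i.d. Gaussian in the basis $(e_i)$. Thus $S^\circ$ has conditional mean zero and conditional covariance
$$V^\circ=\sum_j\bar f_j^T\big((1-\|\rho\|^2)\bar\mu_j+\nu_j\tau\tau^T\big)\bar f_j .$$
In particular $V\approx\bar V:=V^\circ+\delta I$.

After diagonalization, a fixed linear combination of $\bar V^{-1/2}S^\circ$ has the form $\sum_i\{a_i\xi_i+b_i(\xi_i^2-1)\}$, with independent standard normal $\xi_i$. Its variance is bounded, and $\max_i|b_i|=O_P(L^C/\sqrt n)$. The logarithm of its conditional characteristic function at one is
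$$-\tfrac12\sum_i(a_i^2+2b_i^2)+O(\max_i|b_i|).$$
So, given $\mathcal F$, the vector $\bar V^{-1/2}S^\circ$ is asymptotically normal with covariance $I-\delta\bar V^{-1}\preceq I$.

Under $H$ we have $\rho=0$. Every subsequential limit of $V^{-1/2}S$ is then a mixture of centered normal laws with covariance at most $I$. The same holds for the scalar $a^TS/(a^TVa)^{1/2}$. Since the null sequence was arbitrary, (a) follows.

#### 4.3.3. Step 3: power

Direct multiplication, using (1) and $\sum_j\mu_j=I$, gives
$$\hat A:=(1+\delta)I-\hat J^{-1}=\sum_jf_j^T\mu_j=\sum_jf_j^T(\mu_j+\delta\nu_jI)f_j . \tag{6}$$
In particular $0\preceq\hat A\preceq2I$. Lemma 2(c) gives $Z^T\Pi_jUK_n^T/n\approx\mu_j-\nu_j\Gamma_n$. So (1) and (5) yield
$$S=S^\circ+\hat Aa+o_P(1).$$
By (6), $\sum_j\nu_jf_j^Tf_j\preceq L\hat A$. Since $L\|\hat c\|^2\to0$ in probability, $V\preceq\hat A+o_P(1)I$. We claim that
$$\hat A\succeq KEK^T-o_P(1)I. \tag{7}$$

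For (b), take a continuous $\chi$ with compact support in $(-2,2)$ and $0\le\chi\le1$, and put $\phi=\chi w^{-1}$. Let $\phi_j$ be the value of $\phi$ at the upper $j/L$ quantile of $\mathrm{sc}$. The spectral law of $M$ converges and $L\to\infty$. Hence, uniformly in $j$, the values of $\phi$ at the eigenvalues of $M$ in block $j$ are $\phi_j+o_P(1)$. By (2) and Lemma 3,
$$\hat J\succeq\sum_j\{2\nu_j\phi_j-\phi_j(\mu_j+\delta\nu_jI)\phi_j\}\ \to\ \int(2\chi-\chi^2)w^{-1}d\mathrm{sc}.$$
Letting $\chi\uparrow1$ proves (7).

For (c), use $U\Lambda_1U^T=G-G_2$ and $n\nu_1\ge r$ to get
$$\theta_r\|(I-\Pi_1)U\|^2\le\ell_{r+1}-\lambda_{\min}(G_2)=O_P(\sqrt{np}).$$
Thus $\|(I-\Pi_1)U\|^2=o_P(n)$, and $\sum_{j\ge2}\mu_j\to I-KK^T$. Jensen's inequality over $j\ge2$ gives $\hat J^{-1}\preceq I-KK^T+o_P(1)I$. This is (7) with $E=I$.

For a unit vector $x$, (6) and the Cauchy–Schwarz inequality give $(x^T\hat Ax)^2\le x^TVx$. By (7), $V$ is therefore bounded away from singularity with probability tending to one. So the covariance in Step 2 tends to $I$.

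The matrices $\hat A$ and $V$ are $\mathcal F$-measurable up to $o_P(1)$. Finally,
$$a^T\hat AV^{-1}\hat Aa\ \ge\ \frac{(a^T\hat Aa)^2}{a^TVa}\ \ge\ a^T\hat Aa-o_P(1)\ \ge\ h^TEh-o_P(1).$$
The first expression is the noncentrality of $\varphi$, and the second is the squared shift of $\varphi_a$. The conditional CLT gives both power bounds. ∎

### 4.4. Proof of Proposition 1

By convexity, the equation for $q$ has exactly one root in $(0,1)$. It can be written as
$$\frac1{1-q}=\frac1{1-\kappa^2}+s^2q ,$$
and it implies $s^2(1-q)<1$. Put $\zeta=s+1/(s(1-\kappa^2))$ and $\gamma=s(1-q)$. Then $\gamma<1$ and $\gamma+1/\gamma=\zeta$, so $g(\zeta)=\gamma$. Since
$$\frac1{w(x)}=\frac1{1-\kappa^2}\Big(1-\frac{\kappa^2}{s(1-\kappa^2)(\zeta-x)}\Big),$$
we get $J=(1-2\kappa^2+\kappa^2q)/(1-\kappa^2)^2$. Hence $E=(q-\kappa^2)/(1-2\kappa^2+\kappa^2q)$, and
$$\frac E{1-E}=\frac1{1-q}-\frac1{1-\kappa^2}=s^2q .\qquad∎$$

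### 4.5. Proof of Theorem 3

#### 4.5.1. The lower bound

Take $\sigma_y=1$ and assume $\rho\ne0$. Let $\gamma_n=\min(1,\sqrt p/n)$. The condition $\rho=o(\Delta_n)$ says that
$$c:=\rho\sqrt{1+\theta}\to0,\qquad\eta_n:=\theta|\rho|\,(\gamma_n\sqrt p/n)^{-1/2}\to0 .$$
Set $d_n=\eta_n\sqrt p/n$ and $b=c\sqrt{\theta/d_n}$. Then $b^2\le2\eta_n\gamma_n$.

Let $\omega$ be a uniform unit vector orthogonal to $\tilde P$. With independent $F_i\sim N(0,1)$ and $W_i\sim N_p(0,I)$, define
$$X_i=(\sqrt\theta\,\tilde P+\sqrt{d_n}\,\omega)F_i+W_i,\qquad\beta=c\tilde P-b\omega,\qquad\sigma^2=1-c^2-b^2 .$$
The vector $\beta$ is orthogonal to the spike, so this is a mixture of nulls. The pair $(\tilde z_i,y_i)$ has variances $1+\theta$ and $1$ and covariance $c$, exactly as under the alternative.

The variables $\mathcal D=(F_i,\tilde P^TW_i,y_i)_{i\le n}$ are independent of $\omega$ and determine the $\tilde z_i$. Given $\mathcal D$ and $\omega$, the vectors $X_i^\perp$ are independent with laws $N(m_i\omega,\,I-u\omega\omega^T)$ on $\tilde P^\perp$, where
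$$u=\frac{b^2}{1-c^2}\to0,\qquad m_i=\sqrt{d_n}F_i-\frac{b\,(y_i-c\tilde P^TW_i)}{1-c^2}.$$
Put $Q=\sum_im_i^2$. Then $\mathbb EQ=n(d_n+u)=o(\sqrt p)$.

Let $x=\omega^T\omega'$, where $\omega'$ is an independent copy of $\omega$. Given $\mathcal D$, consider the likelihood ratio of $(X_i^\perp)_{i\le n}$ relative to standard Gaussian noise. Gaussian integration shows that its second moment is
$$\mathbb E_x\Big[(1-u^2x^2)^{-n/2}\exp\frac{Qx}{1+ux}\Big]\le\mathbb E_x\,e^{nx^2+Qx}\le\Big(1-\frac{4n}{p-1}\Big)^{-1/4}e^{Q^2/(p-1)} .$$
The last step uses the Cauchy–Schwarz inequality and Lemma 1(v). The bound tends to one in probability.

Up to $o(1)$ in total variation, the $X_i^\perp$ are therefore standard Gaussian and independent of $(\tilde z_i,y_i)_{i\le n}$. That is the law of the data under the alternative, which proves (a).

#### 4.5.2. The upper bound

Take $\sigma_y=1$. Let $\sigma_z^2=\tilde P^T\Sigma\tilde P$ and $b=\Sigma\tilde P-\sigma_z^2\tilde P$, and let $c_0=\mathrm{Corr}(\tilde z_1,y_1)$. Under $H$ we have $\Sigma\beta=\beta$ and $\|\beta\|\le1$. Hence
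$$c_0=\tilde P^T\beta/\sigma_z,\qquad\mathbb EY_1=\|b\|^2,\qquad\mathbb EY_2=b^T\beta=(1-\sigma_z^2)\sigma_zc_0 .$$
The estimators $\hat\sigma_z/\sigma_z$, $\hat\sigma_y$ and $\hat\lambda$ all tend to one in probability. So the rejection probability tends to zero along nulls with $\sigma_z^2\le5/4$. Along the remaining nulls,
$$|c_0|\le\min\Big\{\frac1{\sigma_z},\ \frac{5(\mathbb EY_1)^{1/2}}{\sigma_z^3},\ \frac{5|\mathbb EY_2|}{\sigma_z^3}\Big\}.$$
Both $Y_1$ and $Y_2$ are Gaussian polynomials of degree four. Lemma 1(iv) gives $|\mathbb EY_i|=O_P(|Y_i|)$, whatever their variances are. Thus $\Pr(|c_0|>t_n\hat b)\to0$. By the delta method, every subsequential limit of $\sqrt n(\hat c-c_0)$ is centered normal with variance at most one. This proves validity.

Now let $P_1=\tilde P$, so that $\sigma_z^2=1+\theta\ge2$ and $c_0=\rho$. The $\tilde z_i$ are independent of the standard Gaussian vectors $X_i^\perp$, which gives
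$$\mathbb EY_1^2=\frac{2\sigma_z^4(p-1)}{n(n-1)}.$$
Write $y_i=\rho\tilde z_i/\sigma_z+y_i'$, where the $y_i'$ are independent of the $\tilde z_i$. Then $Y_2=\rho Y_1/\sigma_z+Y_2'$, where $Y_2'$ is linear in the $\tilde z_i$. Therefore
$$\mathbb EY_2'^2=\frac{\sigma_z^2}{n(n-1)^2}\,\mathbb E\Big\|\sum_{j\ge2}y_j'X_j^\perp\Big\|^2\le\frac{\sigma_z^2\{n^2+n(p+2)\}}{n(n-1)^2}=O(\sigma_z^2p/n^2).$$
The three terms in $\hat b$ are thus $O_P(\theta^{-1/2})$, $O_P(p^{1/4}/(\theta\sqrt n))$ and $O_P(\sqrt p/(n\theta))$. So $\hat b=O_P(\Delta_n)$.

The condition $\hat\sigma_z^2\ge3\hat\lambda/2$ holds with probability tending to one. Also $\hat c=\rho+O_P(n^{-1/2})$, and $\sqrt n\,\hat c\to N(h,1)$ in law when $\sqrt n\rho\to h$. Both power statements follow. ∎
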